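# The Exact Price of Silence in Coalitional $H_\infty$ Leader-Following Consensus Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies the coalitional min-max consensus game of Ren, Liang, Lv and Duan when the agents exchange no messages and each measures only its own neighbor error. The agents are identical, linear and stabilizable, with identical positive definite cost weights. Graphs are undirected and arbitrarily weighted. We determine the optimal attenuation level on the worst graph. It is characterized by a convex Riccati-type inequality, of the size of one agent, whose unknown is a matrix Stieltjes function. Every higher level is attained on every graph by a linear periodic protocol whose order does not depend on the network. Every lower level fails on some graph for all well-posed causal protocols, including nonlinear ones designed for that graph. Consequently, giving up communication raises the optimal level by a factor of at most $\sqrt2$, and at most $2/\sqrt3$ if the agents are not asymptotically stable. Both constants are attained. The protocol requires noise-free measurements, a common clock, bounds on the graph spectrum and sufficient actuator bandwidth.

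**Index Terms—** multi-agent systems, $H_\infty$ control, min-max game, signalling, Stieltjes functions.

## I. Introduction

In leader-following consensus, a group must track a leader that few of its members can see, using measurements relative to neighbors. Ren, Liang, Lv and Duan [1] model attacks on such a group as a zero-sum game between a coalition of controls and a coalition of attacks. Their weights split the global Riccati equation into equations of the size of one agent. The resulting control law, however, contains the inverse of the pinned Laplacian. They evaluate it with a consensus algorithm whose messages have dimension of order $N^2$ and are not subject to attack.

An adversary who reaches every actuator may also cut the links, so it matters what the coalition can guarantee with no messages at all. This is not a standard $H_\infty$ problem. An agent can signal to its neighbors by moving, and the attacker can forge or cancel these signals through the same actuators. This paper computes the resulting optimal attenuation level.

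### A. Related Works

Graphical games such as [2] optimize local costs. For a global $H_\infty$ cost that does not penalize control, strong static coupling recovers the single-agent limit [3]. With a control penalty, optimal diffusive design is nonconvex and has been approached through suboptimal bounds [4]. The scale-free $H_\infty$ protocols of [5] exchange messages. Limitations of relative feedback are known for linear controllers on lattices [6] and for nonlinear controllers on strings [7].

Signalling through a plant goes back to Witsenhausen [8], and periodic decentralized control to Anderson and Moore [9]; see [10] for recent stochastic work. The closest result is that of Ranganathan and Miller [11]: under connectivity and relative-degree conditions, periodic decentralized controllers approach the centralized $H_\infty$ optimum. The case $\beta=0$ below, where some actuator cannot be imitated by the attacker, is of that nature. Our main subject is the remaining case, where every signal can be forged and the centralized optimum can be out of reach. We know of no earlier exact solution of that case for general multi-input agents.

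### B. Contributions

The following results concern identical agents and weights on undirected graphs.

1. The optimal worst-graph level without messages is characterized exactly, for any number of inputs and any attack matrix (Theorem 1).
2. The price of silence is at most $\sqrt2$, and at most $2/\sqrt3$ for agents that are not asymptotically stable. Both bounds are sharp (Theorem 2).
3. One linear periodic protocol, with two scalars tuned to spectral bounds, approaches this level (Theorem 3). Nonlinearity, distinct controllers and full knowledge of the graph do not improve the worst case (Theorem 4).

## II. Preliminaries and Problem Formulation

### A. Basic Graph Theory

The followers $1,\dots,N$ are joined by weights $a_{ij}=a_{ji}\ge0$, with Laplacian $L$. Let $G=\operatorname{diag}(g_i)$ contain the pinning gains $g_i\ge0$, and put $H=(h_{ij})=L+G$. Throughout, a *graph* is connected and has some $g_i>0$, so that $H\succ0$.

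We write $|x|_S^2=x^TSx$, use $\|\cdot\|$ for the $L_2$ or operator norm, and denote the pseudoinverse by $\dagger$. The number of positive eigenvalues of a quadratic form is $n_+(\cdot)$.

### B. Problem Formulation

The followers and the leader obey
$$\dot x_i=Ax_i+Bu_i+Dw_i,\qquad \dot x_0=Ax_0,\qquad x_i\in\mathbb R^n. \tag{1}$$
Let $\xi_i=x_i-x_0$. The neighbor errors are $\delta=(H\otimes I)\xi$. With $v=(H\otimes I)u$ and $d=(H\otimes I)w$,
$$\dot\delta_i=A\delta_i+Bv_i+Dd_i. \tag{2}$$
For identical local weights, the running cost of [1] is proportional to $\sum_i(|\delta_i|_Q^2+|v_i|_R^2-\gamma^2|d_i|^2)$. We rescale the input so that $R=I$.

**Assumption 1.** $(A,B)$ is stabilizable, $B$ has full column rank, $D\ne0$ and $Q\succ0$.

A *silent protocol* is a family of causal maps $u_i=\mathcal K_i(\delta_i)$. The maps may be nonlinear, time-varying, and dependent on $i$ and on the graph. We require only that each agent's own loop be well posed: for every locally square-integrable $y$, the equation
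$$\dot\delta_i=A\delta_i+h_{ii}B\mathcal K_i(\delta_i)+Dy,\qquad\delta_i(0)=0, \tag{3}$$
has a solution on $[0,\infty)$ that depends causally on $y$ and has locally square-integrable control.

A protocol *attains level* $\gamma$ if $\delta(t)\to0$ when $w=0$, and all closed-loop trajectories satisfy, for all $T$,
$$\sum_i\int_0^T\big(|\delta_i|_Q^2+|v_i|^2\big)\le\gamma^2\sum_i\int_0^T|d_i|^2+\alpha(\delta(0)), \tag{4}$$
for some function $\alpha$ with $\alpha(0)=0$.

**Problem 1 (Silent Coalitional Game).** Determine
$$\gamma_s=\sup_{\text{graphs}}\ \inf\{\gamma:\text{some silent protocol attains level }\gamma\}.$$

Two single-agent levels serve as benchmarks. The open-loop level $\gamma_o$ is the $H_\infty$ norm of the system $(A,D,Q^{1/2})$, with $\gamma_o=\infty$ if $A$ is not Hurwitz. The centralized level $\gamma_c$ is the infimum of those $\gamma$ for which some $W\succ0$ satisfies
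$$\mathcal R_\gamma(W):=AW+WA^T+WQW+\gamma^{-2}DD^T\prec BB^T. \tag{5}$$
By classical theory [12], $\gamma_c$ is the optimal level of one agent over all causal controllers. With unrestricted communication the coalition can choose $v$ directly, so $\gamma_c$ is its optimal level on every graph. In particular, $\gamma_c\le\gamma_s\le\gamma_o$.

## III. The Value of the Silent Coalitional Game

If $\operatorname{im}B\not\subset\operatorname{im}D$, set $\beta=0$. Otherwise set
$$F=D^\dagger B,\qquad\beta=1/\|F\|,\qquad\Lambda=\gamma^2F^TF,\qquad\ell=\|\Lambda\|=\gamma^2/\beta^2 .$$
Then $B=DF$, and $|u|_\Lambda^2$ is the attacker's price for imitating the control $u$. For $0\le s<1$, let
$$\theta=\frac{s}{1-s},\qquad R_s=I+\theta(I-\Lambda)=\frac{I-s\Lambda}{1-s}. \tag{6}$$
A *rational Stieltjes function* will mean a matrix function
$$W(s)=W_0+Z(\Sigma+sI)^{-1}Z^T,\qquad W_0\succ0,\quad\Sigma\succ0, \tag{7}$$
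where $\Sigma$ has any finite size.

**Condition $(C_\gamma)$.** We have $\gamma>\beta>0$, and there is an $n\times n$ function (7) such that, for each $s\in[0,1/\ell]$, some matrix $Y$ satisfies
$$\mathcal R_\gamma(W(s))+BY+Y^TB^T+Y^TR_sY\prec0. \tag{8}$$

This condition is convex in $(W,Y)$, since $R_s\succeq0$ on the interval. It involves no graph data.

**Theorem 1.** *Let Assumption 1 hold. If $\beta=0$, then $\gamma_s=\gamma_c$. If $\beta>0$, then*
$$\gamma_s=\min\big\{\gamma_o,\ \inf\{\gamma:(C_\gamma)\text{ holds}\}\big\}. \tag{9}$$

*Proof.* For $\beta>0$, the upper bound follows from Theorem 3 and the protocol $u=0$. The lower bound is Theorem 4.

For $\beta=0$, take $\gamma>\gamma_c$ and a solution $W$ of (5). Strengthen the attacker by replacing $D$ with $D_\epsilon=[D\ \ \epsilon I]$. For a fixed $u$ with $Bu\notin\operatorname{im}D$, every solution of $D_\epsilon w=Bu$ has norm at least a constant times $1/\epsilon$. Hence $\ell\to\infty$ as $\epsilon\to0$. Since $R_s\preceq(1-1/\ell)^{-1}I$, the constant $W$ and $Y=-B^T$ satisfy (8) for small $\epsilon$. Theorem 3 applies. ∎

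**Remark 1.** On the worst graphs, an agent cannot tell its neighbors' control from an attack. The attacker can therefore provoke any signal that the protocol uses, and such signals must satisfy $\int u^T(\Lambda-I)u\ge0$. The parameter $\theta$ is a multiplier for this constraint. The Stieltjes form accounts for attacks that first mislead the agents and strike later.

**Theorem 2.** *Under Assumption 1, $\gamma_s\le\sqrt2\,\gamma_c$. If $A$ is not Hurwitz, then $\gamma_s\le(2/\sqrt3)\gamma_c$. Both constants are attained.*

*Proof.* Assume $\beta>0$. Take $\gamma_1>\gamma_c$ and a solution $W$ of (5) at level $\gamma_1$. Since $BB^T\preceq\beta^{-2}DD^T$,
$$AW+WA^T+WQW+(\gamma_1^{-2}-\beta^{-2})DD^T\prec0.$$
Thus $A$ is Hurwitz if $\beta\ge\gamma_1$. If $\beta\ge\sqrt2\gamma_1$, the bounded real lemma gives $\gamma_s\le\gamma_o\le\sqrt2\gamma_1$.

If $\beta<\sqrt2\gamma_1$, define
$$\gamma^{-2}=\gamma_1^{-2}\Big(1-\frac{\beta^2}{4\gamma_1^2}\Big),\qquad\varkappa=\frac{\gamma^2}{\gamma_1^2}-1 .$$
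Then $1/\ell=1-(1-\beta^2/(2\gamma_1^2))^2<1$ and $4\varkappa\ell=(1+\varkappa)^2$. We verify (8) with the constant $W$. From $B=DF$ we get $DD^T\succeq B(F^TF)^{-1}B^T$, so
$$\mathcal R_\gamma(W)\prec B(I-\varkappa\Lambda^{-1})B^T .$$
Take $Y=-\Delta B^T$, with $\Delta$ diagonal in an eigenbasis of $\Lambda$. It suffices to check that
$$1-\varkappa/\lambda-2\Delta+R_s\Delta^2\le0$$
at each eigenvalue $\lambda$ of $\Lambda$. For $\lambda\ge1$ we have $R_s\le1$, and $\Delta=1$ works. For $\lambda<1$, take $\Delta=1/R_s$. Then
$$1-\frac1{R_s}=\frac{s(1-\lambda)}{1-s\lambda}\le\frac{1-\lambda}{\ell-\lambda}\le\frac{\varkappa}{\lambda},$$
where the last inequality is $(\lambda-(1+\varkappa)/2)^2\ge0$.

Hence $\gamma_s\le\gamma\le\sqrt2\gamma_1$. If $A$ is not Hurwitz, then $\beta<\gamma_1$, and so $\gamma\le2\gamma_1/\sqrt3$. Let $\gamma_1\downarrow\gamma_c$. Section VI gives the equality cases. ∎

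**Remark 2.** Suppose that $\gamma\ge\gamma_c$ and $BB^T\succeq\gamma^{-2}DD^T$, as required in [1, Remark 3]. Then either $\beta=0$ or $\Lambda\succeq I$. In the second case, a constant $W$ and $Y=-B^T$ satisfy (8) at every higher level. Thus $\gamma_s\le\gamma$: in this regime, the level of [1] can be approached without messages.

## IV. Construction of the Strategies

Agent $i$ observes $((H\otimes I)\xi)_i$ but applies $u_i$, so a relation between these two signals is distorted by $H$. A common linear relation among measurements alone, or among controls alone, is not distorted. We first build a controller from relations of these two kinds and then implement it.

### A. Computation of the Gains

We use Yuan's lemma [13]: if no vector makes two real quadratic forms both positive, then some convex combination of them is negative semidefinite. The next lemma extends it to subspaces. A complex analogue follows from [14].

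**Lemma 1.** *If every convex combination of two real symmetric matrices $E_0,E_1$ has at least $r$ positive eigenvalues, then both are positive definite on a common $r$-dimensional subspace.*

*Proof.* The hypothesis survives small perturbations. After subtracting a small multiple of $I$ and perturbing by less, we may assume that $\Delta=E_1-E_0$ is invertible and that $\Delta^{-1}E_0$ has simple eigenvalues. Its real invariant lines and planes decompose the space orthogonally for both forms. On each plane belonging to a nonreal pair, $E_\alpha=E_0+\alpha\Delta$ is nonsingular for all real $\alpha$. Letting $\alpha\to\pm\infty$ shows that its signature there is $(1,1)$.

Each such plane contains a common positive vector, by Yuan's lemma. So does each line on which $E_\alpha$ is positive throughout $[0,1]$. Suppose $r_1>0$ further vectors are needed.

The other lines that are ever positive are positive exactly on intervals $[0,a_i)$ or $(b_i,1]$. Order them so that $a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$. The hypothesis at $\alpha=0,1$ gives at least $r_1$ lines of each kind. Moreover, $b_{r_1+1-i}<a_i$ for $i\le r_1$. Otherwise at most $(i-1)+(r_1-i)<r_1$ of these lines would be positive at $\alpha=a_i$.

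Pair the lines accordingly, and apply Yuan's lemma to the span of each pair. All the vectors obtained are mutually orthogonal for both forms. ∎

Consider one agent with an auxiliary channel, in which a message $m$ is received as $\nu=m+\sigma$:
$$\begin{aligned}&\dot\delta=A\delta+y,\qquad y=Bu+Dd,\qquad\nu=m+\sigma,\\&\dot\chi=K_1(\delta,\chi,y,\nu),\qquad(\dot\psi,u,m)=K_0(\psi,\mu).\end{aligned} \tag{10}$$
Its state is $\zeta=(\delta,\chi,\psi)$, and $\mu$ is a free input.

**Lemma 2.** *Under $(C_\gamma)$, there are linear maps $K_0,K_1,K_2$ with the following properties.*

1. *In (10), $K_2(\delta,\chi,y,\nu)=\mu-\mu^\circ$, where $\mu^\circ$ is linear in $(\zeta,d,\sigma)$.*
2. *With $\mu=\mu^\circ$, the system is exponentially stable. Its $H_\infty$ norm from $(\gamma d,\sqrt\ell\,\sigma)$ to $(Q^{1/2}\delta,u,m)$ is less than one.*

*Proof.* **Part 1: An inertia bound.** Let $k$ be the size of $\Sigma$, and let $\chi,\psi\in\mathbb R^k$. The matrix inversion lemma gives
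$$|\delta|^2_{W(s)^{-1}}=\min_\chi\big\{|\delta-Z\chi|^2_{W_0^{-1}}+|\chi|^2_{\Sigma+sI}\big\}. \tag{11}$$
Define the positive definite forms
$$V(\zeta)=|\delta-Z\chi|^2_{W_0^{-1}}+|\chi|^2_\Sigma+|\chi-\psi|^2,\qquad V_\theta=V+\theta|\psi|^2 .$$
We have $\min_\psi(|\chi-\psi|^2+\theta|\psi|^2)=s|\chi|^2$. Hence $V_\theta=|\delta|^2_{W(s)^{-1}}+|z|_S^2$, where $z=(\chi,\psi)-T\delta$ and $S\succ0$, with $S$ and $T$ depending on $s$.

Treat
$$p=(\delta,\chi,\dot\chi,y),\quad y\in\operatorname{im}D,\qquad q=(\psi,\dot\psi,u)$$
as independent coordinates. Put $d=D^\dagger y-Fu$ and $\dot\delta=A\delta+y$, and define
$$\Omega(p,q)=\gamma^2|d|^2-|\delta|_Q^2-|u|^2-\dot V .$$
Since $\Omega(0,q)=u^T(\Lambda-I)u-2\psi^T\dot\psi$,
$$\Omega(p,q)+\theta\,\Omega(0,q)=\gamma^2|d|^2-|\delta|_Q^2-|u|^2_{R_s}-\dot V_\theta . \tag{12}$$
By (8) and completion of the square in $d$, this form is positive definite on the subspace
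$$u=YW(s)^{-1}\delta,\qquad\dot z=-z.$$
That subspace has dimension $r=n+2k+\operatorname{rank}D$. So (12) has $n_+\ge r$ for all $\theta\in[0,1/(\ell-1)]$. Also $n_+(\Omega)\le r$, because $\Omega\le0$ on the subspace $\{\zeta=0,\ d=0\}$ of codimension $r$.

**Part 2: A product subspace.** Write $\Omega=p^Tap-2p^Tbq+q^Tcq$. Subtract a small multiple of $I$ from $a$, so that $a$ is invertible and both inertia bounds persist. Positivity for the modified form implies positivity for the original one.

Put $E=b^Ta^{-1}b$ and $r'=r-n_+(a)\ge0$. By Schur complementation, $(1+\theta)c-E$ has $n_+\ge r'$ throughout the interval. Lemma 1 gives a subspace $\mathcal Q$ of dimension $r'$ on which
$$c-E\succ0,\qquad\ell c-(\ell-1)E\succ0 .$$
For small $\epsilon>0$, choose a linear map $\Theta:\mathcal Q\to\mathbb R^{r'}$ with $|\Theta q|^2=q^T(c-E-\epsilon I)q$. Set $m=\Theta q$ and
$$\widetilde\Omega(p,\nu;q)=\Omega(p,q)+\ell|\nu-m|^2-|m|^2,\qquad q\in\mathcal Q .$$
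Completing squares in $p$ and $\nu$ leaves $\epsilon|q|^2$. Therefore $n_+(\widetilde\Omega)=n_+(a)+2r'=r+r'$.

At $(p,\nu)=0$, the form equals $\ell c-(\ell-1)(E+\epsilon I)$, which is positive definite on $\mathcal Q$. Its Schur complement in the variables $(p,\nu)$ thus has a positive subspace $\mathcal P$ of dimension $r$. It follows that $\widetilde\Omega\succ0$ on $\mathcal P\times\mathcal Q$.

**Part 3: Realization.** If $\zeta$, $d$ and $\sigma=\nu-m$ all vanish, then $\widetilde\Omega\le0$. By counting dimensions, $(\zeta,d,\sigma)$ with $d\in\operatorname{im}D^T$ are therefore coordinates on $\mathcal P\times\mathcal Q$.

In particular, $\psi$ is free on $\mathcal Q$. So $\mathcal Q$ has an injective parametrization $(\dot\psi,u,m)=K_0(\psi,\mu)$ with $\mu\in\mathbb R^{r'-k}$.

Also, $\mathcal P$ contains no nonzero vector supported on $\dot\chi$. So $\mathcal P$ is described by $\dot\chi=K_1(\delta,\chi,y,\nu)$ together with $r'-k$ equations $K_2(\delta,\chi,y,\nu)=0$.

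Substitute (10) into $K_2$. The coefficient of $\mu$ is square, and it is injective because $(\zeta,d,\sigma)$ are coordinates. Normalizing it to $I$ gives property 1. For $\mu=\mu^\circ$, positivity of $\widetilde\Omega$ reads
$$\dot V+|\delta|_Q^2+|u|^2+|m|^2<\gamma^2|d|^2+\ell|\sigma|^2\quad\text{for }(\zeta,d,\sigma)\ne0 .$$
Components of $d$ in $\ker D$ only increase the right side. This proves property 2. ∎

### B. Silent Implementation

The relation $K_2=0$ is enforced by a fast integrator, as in integral sliding-mode control [15]. The message is sent on carriers along the input that is most expensive to forge.

Choose a unit vector $e$ with $|Fe|=1/\beta$, and put $\eta=\beta^2(D^\dagger)^TFe$. Then
$$\eta^TBe=1,\qquad|D^T\eta|=\beta .$$
Let $\phi(t)=\sqrt2(\cos t,\dots,\cos r't)^T$. Starting from $\chi_i=0$, $\psi_i=0$, $\mu_i=0$, agent $i$ runs
$$\begin{aligned}&y_i=\dot\delta_i-A\delta_i,&&\nu_i=\phi(\omega t)\,\eta^Ty_i,\\&\dot\chi_i=K_1(\delta_i,\chi_i,y_i,\nu_i),&&\dot\mu_i=-\kappa K_2(\delta_i,\chi_i,y_i,\nu_i),\\&(\dot\psi_i,\bar u_i,m_i)=K_0(\psi_i,\mu_i),\quad&&u_i=\bar u_i+e\,\phi(\omega t)^Tm_i .\end{aligned} \tag{13}$$
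No differentiator is needed. The derivative enters only as $\Gamma(t)\dot\delta_i$ with $\Gamma$ smooth, so one may use $(\chi_i,\mu_i)-\Gamma(t)\delta_i$ as a state.

**Theorem 3.** *Let Assumption 1 and $(C_\gamma)$ hold, and let $0<\underline\lambda\le\bar\lambda$. There are $\kappa,\omega>0$ such that (13) is exponentially stabilizing and attains level $\gamma$ on every graph with $\underline\lambda I\preceq H\preceq\bar\lambda I$. Inequality (4) also holds with $(\xi,u,w)$ in place of $(\delta,v,d)$.*

*Proof.* **Part 1: Modes.** Diagonalize $H$ orthogonally. In the mode with eigenvalue $\lambda$, multiply $\psi,\mu,\bar u,m$ by $\lambda$. The mode becomes a single agent (2) under (13), with gain $\kappa'=\kappa\lambda$. It suffices to treat this system. The last assertion then follows because $(\delta,v,d)=\lambda(\xi,u,w)$ in each mode.

**Part 2: Large gain.** First consider (10) with $\dot\mu=-\kappa'(\mu-\mu^\circ)$. With the input $\varpi$ and output $z$ of Lemma 2, write
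$$\dot\zeta=A_1\zeta+B_1\varpi+B_2\mu,\qquad z=C_1\zeta+C_2\mu,\qquad\mu^\circ=J_1\zeta+J_2\varpi .$$
As $\kappa'\to\infty$, the slow eigenvalues tend to those of the Hurwitz matrix $A_1+B_2J_1$, and the others are $-\kappa'(1+o(1))$. At frequency $f$, with $\tau=\kappa'/(\mathrm jf+\kappa')$, the transfer matrix is
$$(C_1+\tau C_2J_1)(\mathrm jfI-A_1-\tau B_2J_1)^{-1}(B_1+\tau B_2J_2)+\tau C_2J_2 .$$
We have $|\tau|\le1$, and $\|C_2J_2\|<1$ by Lemma 2. So the norm is uniformly below one for large $|f|$. On bounded frequency intervals, the matrix converges uniformly to that of Lemma 2.

Hence, for all $\kappa'$ above some $\kappa_0$, this system $(A_*,B_*,C_*)$ is stable with norm below one. Fix $\kappa>\kappa_0/\underline\lambda$.

**Part 3: Averaging.** The actual mode has the form $\dot x=\mathcal A(\omega t)x+\mathcal B(\omega t)d$, with output $(Q^{1/2}\delta,v)=\mathcal C(\omega t)x$. In it,
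$$v=\bar u+e\phi^Tm,\qquad\nu=\phi\,\eta^TB\bar u+\phi\phi^Tm+\phi\,\eta^TDd .$$
The mean of $\phi$ is zero, the mean of $\phi\phi^T$ is $I$, and $\gamma^{-2}|D^T\eta|^2=1/\ell$. Thus $\mathcal A$, $\gamma^{-2}\mathcal B\mathcal B^T$ and $\mathcal C^T\mathcal C$ have means $A_*$, $B_*B_*^T$ and $C_*^TC_*$. By the bounded real lemma, there is $P\succ0$ such that
$$\Xi=\mathcal A^TP+P\mathcal A+\mathcal C^T\mathcal C+\gamma^{-2}P\mathcal B\mathcal B^TP$$
has mean $\bar\Xi\prec0$.

Let $P_1$ be a periodic primitive of $\bar\Xi-\Xi$. For $P+P_1(\omega t)/\omega$, the differential Riccati expression equals $\bar\Xi+O(1/\omega)$. For large $\omega$, this gives exponential stability and (4) with quadratic $\alpha$. The estimate is locally uniform in $\kappa'$, so one $\omega$ serves all of $[\kappa\underline\lambda,\kappa\bar\lambda]$. ∎

## V. The Worst-Case Graphs and Attacks

Throughout this section, $\beta>0$ and $\gamma>\gamma_s$. We extract a linear space of signals from arbitrary successful protocols, and then build a Stieltjes function from that space.

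### A. Attacks on Layered Graphs

Fix a free ultrafilter on the positive integers. For sequences $u=(u^M)$ bounded in $L_2[0,\infty)$, an integral denotes the limit along this ultrafilter.

**Lemma 3.** *There is a vector space $\mathcal U$ of such sequences with the following property. For all $u\in\mathcal U$, $t\ge0$ and $d\in L_2[t,\infty)$, there is $v\in\mathcal U$ with $\int_0^t|v-u|^2=0$ and*
$$\int_t^\infty\big(|\delta|_Q^2+|v|^2-\gamma^2|d|^2\big)\le C_t(u):=\int_0^tu^T(\Lambda-I)u, \tag{14}$$
*where $\dot\delta=A\delta+Bv+Dd$ and $\delta(t)=0$.*

*Proof.* **Part 1: The graphs.** For each large $M$, take layers $k=0,\dots,M$ of sizes $N_k=M^{3(M-k)}$. Join every agent of layer $k$ to every agent of layer $k+1$ with weight $\epsilon^{-k}$. Pin the last agent with gain $\epsilon^{-M}$.

Put $\tilde u_i=h_{ii}u_i$ and write $v=H_\epsilon\tilde u$. As $\epsilon\to0$, the matrix $H_\epsilon$ tends to the invertible triangular map $H_0$ given by
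$$v_i=\tilde u_i-c_k\quad(i\in\text{layer }k),\qquad c_k=\frac1{N_k}\sum_{j\in\text{layer }k-1}\tilde u_j,\qquad c_0=0. \tag{15}$$
Fix $\epsilon$ with $\|H_\epsilon-H_0\|\,\|H_0^{-1}\|\le1/M$. On this graph, choose a protocol attaining a fixed level $\gamma_0\in(\gamma_s,\gamma)$.

A trajectory of the cascade (2), (15) under this protocol is also a trajectory of the true network, with attack $d-(I\otimes F)(H_\epsilon-H_0)\tilde u$. Let $z$ collect the cascade outputs $(Q^{1/2}\delta_i,v_i)$. From zero initial state, (4) gives on every finite horizon
$$(1-1/M)\|z\|\le\gamma_0\big(\|d\|+\|F\|\,\|z\|/M\big).$$
So the cascade satisfies $\|z\|\le\gamma\|d\|$ for large $M$.

Let $\Phi_i:y\mapsto\tilde u_i$ be the causal response of (3). In the cascade, $\tilde u_i=\Phi_i(d_i-Fc_k)$. The zero attack shows that $\Phi_i(0)=0$. Attacking agent $i$ alone then shows that $\|\Phi_i(y)\|\le\gamma\|y\|$. With $\alpha_k=M^{2k}$, define the causal maps
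$$\bar\Phi_k(y)=\frac1{N_k\alpha_k}\sum_{i\in\text{layer }k}\Phi_i(\alpha_ky).$$
They obey the same bound.

**Part 2: Cheap interference.** Fix $k$, finitely many numbers $\lambda_j\ge0$, and bounded sequences $y_j$. Let
$$c=\sum_j\lambda_j\bar\Phi_k(y_j).$$
We use Maurey's sampling argument [16]. Leave the lower layers unattacked. Independently, give each agent of layer $k$ the attack $\alpha_ky_j$ with probability $\lambda_j/M$, and zero with the remaining probability.

Then $c_{k+1}/\alpha_{k+1}$ has mean $c$, and its variance in $L_2$ is
$$O\big(N_k\alpha_k^2/(N_{k+1}\alpha_{k+1})^2\big)=O(1/M).$$
Some realization therefore gives $c_{k+1}=\alpha_{k+1}(c+\Delta)$ with $\|\Delta\|\to0$. Its attack energy is $O(N_k\alpha_k^2)=o(N_{k+1}\alpha_{k+1}^2)$.

Given a bounded sequence $d$, also attack every agent of layer $k+1$ with $\alpha_{k+1}(d+F\Delta)$. Put
$$v=\bar\Phi_{k+1}(d-Fc)-c .$$
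The mean of $v_i/\alpha_{k+1}$ over this layer is $v-\Delta$. The mean of $\delta_i/\alpha_{k+1}$ is the solution of $\dot\delta=A\delta+Bv+Dd$, $\delta(0)=0$. Dropping the costs of the other layers and applying Jensen's inequality gives
$$\mathcal E(v,d):=\|Q^{1/2}\delta\|^2+\|v\|^2\le\gamma^2\|d\|^2+o(1). \tag{16}$$

**Part 3: Symmetrization.** Let $\mathcal U_k$ be spanned by the sequences $\bar\Phi_k(y)$ with $y$ bounded, together with the sequences tending to zero in $L_2$. For $u\in\mathcal U_k$, write
$$-u=c+o(1),\qquad c=\tfrac12(c_+-c_-),$$
where $c_\pm$ are nonnegative combinations as in Part 2. For bounded $d$, put
$$v_\pm=\bar\Phi_{k+1}(\pm d-Fc_\pm)-c_\pm,\qquad v=\tfrac12(v_+-v_-).$$
The functional $\mathcal E$ is convex and even, so $(v,d)$ satisfies (16).

Taking $d=0$ gives $v=o(1)$, and hence $u\in\mathcal U_{k+1}$. Thus $\mathcal U=\bigcup_k\mathcal U_k$ is a vector space, and it contains $v$ for every $d$.

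Finally, extend the given $d\in L_2[t,\infty)$ by $d=Fc$ on $[0,t]$. The two arguments $\pm d-Fc_\pm$ agree there. By causality, $v=-c$ and $\delta=0$ on $[0,t]$. Now (16) becomes (14). ∎

### B. Recovery of the Riccati Inequality

Let $\mathcal S$ be the class of matrix Stieltjes functions
$$W(s)=\int_{[0,1]}\frac{\mu(d\tau)}{\tau+(1-\tau)s},\qquad0<s<1, \tag{17}$$
where $\mu$ is a finite positive semidefinite matrix measure. We need three elementary facts.

- A sequence in $\mathcal S$ that is bounded at one point has a subsequence converging pointwise in $\mathcal S$. This follows from $\mu([0,1])\preceq W(s)$ and weak compactness.
- The functions (7) are dense in $\mathcal S$, uniformly on compact subintervals. To see this, approximate $\mu$ by finitely many atoms in $(0,1]$ and add $\epsilon I$.
- A symmetric $W$ lies in $\mathcal S$ if every scalar function $p^TWp$ does. The Taylor coefficients at $s=1$ determine the measure, so polarization applies.

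The next lemma concerns the shorted operator of [17].

**Lemma 4.** *If $E\in\mathcal S$ and $\Pi$ is a surjective matrix, then the quadratic form $p_0\mapsto\inf\{p^TE(s)p:\Pi p=p_0\}$ belongs to $\mathcal S$.*

*Proof.* For $E$ of the form (7), the infimum has matrix $(\Pi E^{-1}\Pi^T)^{-1}$. By (11), this is a principal block of $(P_0+sP_1)^{-1}$ for some $P_0\succ0$ and $P_1\succeq0$. Simultaneous diagonalization writes it as $\sum_jl_jl_j^T/(1+\pi_js)$ with $\pi_j\ge0$, which lies in $\mathcal S$. For general $E$, approximate $E+\epsilon I$ by functions (7), and then let $\epsilon\downarrow0$. ∎

**Lemma 5.** *If $\gamma<\beta$, then $\gamma_o\le\gamma$. If $\gamma>\beta$, there is a bounded $W\in\mathcal S$ with*
$$\mathcal R_\gamma(W(s))\preceq BR_s^{-1}B^T,\qquad0<s<1/\ell. \tag{18}$$

*Proof.* Taking $d=0$ in (14) shows that $C_t\ge0$ on $\mathcal U$.

If $\gamma<\beta$, then $\Lambda\prec I$, so $\int_0^T|v|^2=0$ for all $v\in\mathcal U$ and all $T$. By (14) with $t=0$, the uncontrolled agent has gain at most $\gamma$ on every horizon. Since $(A,D)$ is stabilizable and $Q\succ0$, the matrix $A$ is Hurwitz and $\gamma_o\le\gamma$. From now on, let $\gamma>\beta$.

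**Part 1: A dual functional.** For Lipschitz, compactly supported $p:[t,\infty)\to\mathbb R^n$, define
$$e_t(p)=\int_t^\infty\big(|\dot p+A^Tp|^2_{Q^{-1}}-\gamma^{-2}|D^Tp|^2\big),\qquad f_t(p,v)=\int_t^\infty\big(2p^TBv-|v|^2\big).$$
Apply (14) with $d=-\gamma^{-2}D^Tp$. Insert the bound
$$|\delta|_Q^2\ge2(\dot p+A^Tp)^T\delta-|\dot p+A^Tp|^2_{Q^{-1}},$$
and integrate by parts. Write $v\sim u$ when $v\in\mathcal U$ and $\int_0^t|v-u|^2=0$. We obtain
$$e_t(p)+\sup_{v\sim u}f_t(p,v)+C_t(u)\ge0\qquad\text{for all }u\in\mathcal U. \tag{19}$$
For $0<s<1$, define
$$E_t(s;p)=e_t(p)+\sup_{u\in\mathcal U}\big[f_t(p,u)-\theta C_t(u)\big]. \tag{20}$$
The supremum is a squared dual Hilbert norm. So $E_t$ is a quadratic form in $p$, bounded above by $e_t(p)+\|B^Tp\|^2$.

**Part 2: The Stieltjes property.** Fix $t$ and $p$. Orthogonal projection for the seminorm $(\int_t^\infty|v|^2)^{1/2}$ gives
$$e_t(p)+\sup_{v\sim u}f_t(p,v)=a+2g(u)-b(u),$$
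with $a$ constant, $g$ linear, and $b$ a nonnegative quadratic form. By (19),
$$a\ge0,\qquad b\le C_t,\qquad g(u)^2\le a\,\big(C_t(u)-b(u)\big).$$
Pass to the Hilbert completion of $\mathcal U$ for the form $C_t$, modulo its null space. There $b(u)=\langle u,Tu\rangle$ with $0\preceq T\preceq I$. Also $g(u)=\langle\varphi,(I-T)^{1/2}u\rangle$ for some $\varphi$ with $\|\varphi\|^2\le a$. Since $C_t$ is constant on equivalence classes,
$$\begin{aligned}E_t(s;p)&=a+\langle\varphi,(I-T)(T+\theta I)^{-1}\varphi\rangle\\&=a-\|\varphi\|^2+\langle\varphi,(T+s(I-T))^{-1}\varphi\rangle .\end{aligned}$$
By the spectral theorem, $E_t(\cdot\,;p)\in\mathcal S$.

**Part 3: Dynamic programming.** Let $1/h$ be a positive integer, and let $t\in\{0,h,2h,\dots\}$. Define
$$p_0^TW_t(s)p_0=\inf\{E_t(s;p):p(t)=p_0\},$$
where $p$ ranges over continuous, compactly supported functions that are affine between grid points. Apply Lemma 4 to each bounded support and pass to the decreasing limit. This gives $W_t\in\mathcal S$. Moving $p$ linearly to zero in unit time gives $W_t(s)\preceq c_1I$, with $c_1$ independent of $t,h,s$.

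Let $s<1/\ell$, so that $R_s\succ0$. The bracket in (20) at time $t$ equals the bracket at time $t+h$ plus
$$\int_t^{t+h}\big(2p^TBu-|u|^2_{R_s}\big).$$
Maximize this last integrand pointwise, and put
$$\mathcal L_s(p,p')=|p'+A^Tp|^2_{Q^{-1}}-\gamma^{-2}|D^Tp|^2+|B^Tp|^2_{R_s^{-1}} .$$
For all vectors $p,p'$, we get
$$|p|^2_{W_t(s)}\le|p+hp'|^2_{W_{t+h}(s)}+\int_0^h\mathcal L_s(p+\tau p',p')\,d\tau .$$
Average over $t=0,h,\dots,Jh$, and let $J\to\infty$ along a subsequence. The same inequality then holds with a single $W^h\in\mathcal S$ on both sides. Divide by $h$, and let $h\to0$ along a subsequence. The limit $W\in\mathcal S$ satisfies $W\preceq c_1I$ and
$$2p^TW(s)p'+\mathcal L_s(p,p')\ge0 .$$
The choice $p'=-A^Tp-QW(s)p$ gives (18). ∎

**Theorem 4.** *Let Assumption 1 hold, and let $\beta>0$ and $\gamma>\gamma_s$. Then $\gamma\ge\gamma_o$ or $(C_\gamma)$ holds.*

*Proof.* Apply Lemma 5 at a level $\gamma_1\in(\gamma_s,\gamma)$ with $\gamma_1\ne\beta$. If $\gamma_1<\beta$, we are done. Otherwise we obtain a function $W_1$. It is bounded and monotone, so it extends continuously to $s=0$.

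Put $\rho=\gamma^2/\gamma_1^2$ and $\hat W=W_1/\rho$. With $\Lambda,\ell,R_s$ now taken at level $\gamma$, inequality (18) gives, for $s\in[0,1/\ell]$,
$$A\hat W+\hat WA^T+\rho\hat WQ\hat W+\gamma^{-2}DD^T\preceq B\hat R_s^{-1}B^T,\qquad\hat R_s=R_s+\frac{\rho-1}{1-s}I .$$
For $Y=-\hat R_s^{-1}B^T$, there is $c_2>0$, independent of $s$, with
$$BY+Y^TB^T+Y^TR_sY\preceq-B\hat R_s^{-1}B^T-c_2BB^T .$$
By stabilizability, some $\bar W\succ0$ satisfies $A\bar W+\bar WA^T\prec BB^T$. Let $W=\hat W+\epsilon\bar W$. Then $WQW\preceq\rho\hat WQ\hat W+O(\epsilon^2)I$, so the left side of (8) is at most
$$\epsilon(A\bar W+\bar WA^T)-c_2BB^T+O(\epsilon^2)I .$$
This is negative definite for small $\epsilon$, uniformly in $s$. Shift the argument of $W$ slightly to the right, and approximate uniformly on $[0,1/\ell]$ by a function (7). This proves $(C_\gamma)$. ∎

## VI. Examples

### A. Multi-vehicle Formation

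The vehicles of [1] are double integrators with $D=B$, so $\beta=\gamma_c=1$. Remark 2 gives $\gamma_s=1$. The level $\gamma=2$ used there is therefore attained on every graph without messages.

### B. Sharpness of the Constants

Let $A=-1$ and $B=D=Q=1$. Then $\gamma_c=1/\sqrt2$ and $\beta=\gamma_o=1$. Formula (9) gives $\gamma_s=1=\sqrt2\,\gamma_c$.

Next, let
$$A=\operatorname{diag}(0,-1),\qquad B=Q=I_2,\qquad D=\operatorname{diag}(1,\sqrt2).$$
Here $\beta=1$ and $\gamma_o=\infty$. The first diagonal entry of (5) forces $\gamma>1$, and $W=\operatorname{diag}(\epsilon,1)$ works for any such $\gamma$ when $\epsilon$ is small. So $\gamma_c=1$.

At $s=1/\ell=\gamma^{-2}$, we have $R_s=\operatorname{diag}\big(0,\,1/(2-2\gamma^{-2})\big)$. The second diagonal entry of (8) is therefore at least
$$-1+2\gamma^{-2}-(2-2\gamma^{-2})=4\gamma^{-2}-3 .$$
Hence $(C_\gamma)$ requires $\gamma>2/\sqrt3$. Together with Theorem 2, this gives $\gamma_s=(2/\sqrt3)\gamma_c$.

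Taken alone, the second coordinate of this agent has silent level $\sqrt2$. Adding the uncoupled integrator lowers the level to $2/\sqrt3$, because its actuator is more expensive to imitate and can carry signals for the other coordinate.

## VII. Conclusion

For identical linear agents on undirected graphs, the optimal worst-graph attenuation level of a silent coalition is given by a convex single-agent condition. Communication improves it by a factor of at most $\sqrt2$, and at most $2/\sqrt3$ when the agents are not asymptotically stable. These upper bounds also hold when the cost is placed on the physical variables $(\xi,u,w)$.

The matching lower bound was proved for the cost of [1], and it uses graphs with widely spread weights. The value on a given graph, directed graphs, and the effects of sensor noise and bandwidth limits remain open.
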